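# On the Expected Condition Number of Linear Programs with Symmetric Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A$ be a random $n\times m$ matrix, $m\ge2$, and let $\mathcal C(A)$ be the Goffin–Cheung–Cucker condition number of the system $Ax\le0$, $x\ne0$. Cucker and Wschebor estimated the moments of $\ln\mathcal C(A)$ for Gaussian $A$. We assume only that the rows are independent and symmetric, have covariance at most the identity, and have $d$-dimensional marginal densities bounded by $L^d$ for all $d$. This covers all symmetric isotropic log-concave rows and allows heavy tails. With

$$\Lambda=\frac{\sqrt{nm(n+m)}}{|n-2m|+\sqrt m}$$

we prove that $\mathbf P(\mathcal C(A)>t\Lambda)\le K/t$ for all $n$ and $m$, where $K$ depends only on $L$. When $n/m$ stays bounded, $\mathbf E(\ln\mathcal C(A))=\ln\Lambda+\mathcal O(1)$ for every such law. For i.i.d. symmetric subgaussian entries, such as random signs, the tail bound holds up to an exponentially small term. The main tool is a deterministic, quantitative form of Wendel's theorem. It compares the distance to ill-posedness under random changes of row signs with the least singular value of a random set of rows.

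*Mathematics Subject Classification:* 65F35, 90C05, 60B20, 60D05

## 1 Introduction

### 1.1 Condition for linear equations

For a $k\times m$ real matrix $M$, let $\sigma(M)$ denote its $\min\{k,m\}$-th largest singular value. We write $\|M\|$ for the operator norm and $\|M\|_F$ for the Frobenius norm. The number $\sigma(M)$ is the distance from $M$ to the matrices of deficient rank, and $\|M\|/\sigma(M)$ is the classical condition number.

The probabilistic theory of these quantities began with Gaussian matrices but is no longer confined to them. For a wide range of distributions $\sigma(M)$ has order $(|k-m|+1)/\sqrt{k+m}$; see [Rudelson and Vershynin 2008, 2009; Livshyts 2021; Fernandez, Livshyts, and Mui 2025]. We shall carry this kind of information over to linear inequalities.

### 1.2 Condition for linear inequalities

Let $A\in\mathbb R^{n\times m}$ have rows $a_1,\dots,a_n$. Throughout, $n\ge1$ and $m\ge2$. At least one of the systems

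$$Ax\le0,\quad x\ne0, \tag{1}$$

$$A^{\mathrm T}y=0,\quad y\ge0,\quad y\ne0 \tag{2}$$

has a solution, and $A$ is *ill-posed* if both do. Let $\rho(A)$ be the distance, in operator norm, from $A$ to the ill-posed matrices. The condition number of Renegar [1995] is $C_R(A)=\|A\|/\rho(A)$.

Our subject is the condition number of Goffin [1980] and Cheung and Cucker [2001]. Put $u_k=a_k/\|a_k\|$, with $u_k=0$ if $a_k=0$, and

$$D=\min_{\|x\|=1}\ \max_{k\le n}\ \langle u_k,x\rangle,\qquad \mathcal C(A)=\frac1{|D|}.$$

The logarithms of these two numbers govern the running time and the precision of interior-point methods for the pair (1)–(2).

### 1.3 Estimates for random data

Call $A$ *Gaussian* if its entries are independent standard normal variables. Our starting point is the following result.

**Theorem 1 ([Cucker and Wschebor 2003])** *Let $A$ be Gaussian and $q=\max\{3.2,\sqrt{3\ln(2n)/m}\}$. There is an explicit function $\Gamma(n,m)$ such that, with $\alpha=\ln(q\sqrt m)+\max\{0,\ln\Gamma(n,m)\}$,*

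$$\mathbf E(\ln\mathcal C(A))\le2\alpha+2,\qquad \mathbf E([\ln\mathcal C(A)]^\nu)\le2\,\nu!\sum_{k=0}^\nu\frac{\alpha^k}{k!}\quad(\nu\ge2).$$

One has $\Gamma\le1$ when one of $n,m$ is much larger than the other, whereas $\ln\Gamma(2m,m)$ has order $m\ln m$. The best published bound we know that is uniform in $n$ came later.

**Theorem 2 ([Bürgisser, Cucker, and Lotz 2010])** *If $A$ is Gaussian and $n>m$, then $\mathbf E(\ln\mathcal C(A))\le2\ln m+3.31$.*

Both proofs depend on rotational invariance. The decay of $\mathbf P(\mathcal C(A)>t)$ as $t\to\infty$ was studied in [Cheung, Cucker, and Hauser 2005] and, for more general laws, in [Hauser and Müller 2009]. Smoothed analyses [Dunagan, Spielman, and Teng 2011; Bürgisser and Amelunxen 2012] give bounds logarithmic in $n$ and $m$ for Gaussian or radially symmetric perturbations. For the related Grassmann condition number of Gaussian linear programs, Amelunxen and Bürgisser [2015] bound the expected logarithm by $\ln m+\mathcal O(1)$.

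In contrast, the probability that (1) is solvable needs no rotational invariance. By Wendel's theorem [Wendel 1962] it equals $2^{1-n}\sum_{i<m}\binom{n-1}i$ for independent symmetric rows in general position. We show that the order of magnitude of $\mathcal C(A)$ is also insensitive to the distribution.

### 1.4 The main result

**Definition 1** Let $L\ge1$. A random vector $a\in\mathbb R^m$ is *$L$-regular* if

- (R1) $\mathbf E\langle a,x\rangle^2\le\|x\|^2$ for all $x\in\mathbb R^m$;
- (R2) for each $d\ge1$, the orthogonal projection of $a$ onto any $d$-dimensional subspace has a density bounded by $L^d$.

It is *symmetric* if $a$ and $-a$ have the same law.

Here are two large families of examples.

- Every isotropic log-concave vector is $L$-regular with a universal $L$. Its projections are again isotropic and log-concave, and such a density on $\mathbb R^d$ is at most $L^d$ by the solution of the slicing problem [Klartag and Lehec 2025].
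- Suppose the coordinates are independent and centered, with variances at most $1$ and densities at most $b\ge1$. Then the vector is $L$-regular with $L$ a universal multiple of $b$ [Rudelson and Vershynin 2015]. No higher moments are needed.

We use the notation

$$\Delta=|n-2m|+\sqrt m,\qquad \delta=\frac{\Delta}{\sqrt{n+m}},\qquad \Lambda=\frac{\sqrt{nm}}{\delta},\qquad \lambda=\ln\Big(e+\frac nm\Big).$$

**Main Theorem** *Let the rows of the $n\times m$ matrix $A$ be independent, symmetric and $L$-regular, not necessarily identically distributed. There is a constant $K$, depending only on $L$, such that the following hold.*

**(i)** *For all $t>0$,*
$$\mathbf P\big(\mathcal C(A)>t\Lambda\big)\le K/t.$$

**(ii)** *For all $t>0$,*
$$\mathbf P\Big(\mathcal C(A)<\frac{\Lambda}{t\sqrt\lambda}\Big)\le K\,t^{-1/10}.$$

**(iii)** *One has*
$$\ln\Lambda-\tfrac12\ln\lambda-K\ \le\ \mathbf E(\ln\mathcal C(A))\ \le\ \ln\Lambda+K$$
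*and, for $\nu=1,2,\dots$,*
$$\mathbf E([\ln\mathcal C(A)]^\nu)\le\nu!\sum_{k=0}^\nu\frac{(\ln(K\Lambda))^k}{k!}.$$

*Remark 1* Up to universal factors, $\Lambda$ equals $\sqrt n$ for $n\le m$, equals $m^{3/2}/\Delta$ for $m\le n\le3m$, and equals $\sqrt m$ for $n\ge3m$. More precisely,

$$\Lambda\le\sqrt{12}\,m\ \text{ always},\qquad \Lambda\le\sqrt{12m}\ \text{ if } n\ge3m. \tag{3}$$

Hence $\sup_n\mathbf E(\ln\mathcal C(A))=\ln m+\mathcal O(1)$ for every admissible law of the rows, and this value is attained at $n=2m$. For $n\ge3m$ the expectation is at most $\frac12\ln m+\mathcal O(1)$. So the Gaussian hypothesis and the terms involving $q$ and $\Gamma$ disappear from Theorem 1, and the coefficients of $\ln m$ in Theorems 1 and 2 are halved. We do not compute $K$, so Theorem 2 may still be numerically better for Gaussian matrices with small $m$.

**Corollary 1** *If in addition $n\le\beta m$, there is $K'=K'(L,\beta)$ such that*

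$$\mathbf E\big(|\ln\mathcal C(A)-\ln\Lambda|^\nu\big)\le K'\,10^\nu\,\nu!\qquad(\nu=1,2,\dots).$$

*In particular the variance of $\ln\mathcal C(A)$ is bounded.*

*Proof.* By (i) and (ii), $\mathbf P(|\ln\mathcal C(A)-\ln\Lambda|>x)\le K'e^{-x/10}$ for $x\ge0$. Integrate. □

*Remark 2* Symmetry cannot simply be omitted. If $m=2$ and the rows are uniform on $[0,1]\times[-1,1]$, then $\mathcal C(A)\to\infty$ as $n\to\infty$, while $\Lambda$ stays bounded.

Nor can $\lambda$ be omitted from (ii): for Gaussian $A$ with $m$ fixed, $\mathcal C(A)\to1$ as $n\to\infty$. On the other hand, there is a law for which the upper bound in (iii) is sharp for all $n$ and $m$; see Remark 3.

The Main Theorem rests on a statement with no randomness in it. For $s\in\{-1,1\}^n$ let $sA$ be the matrix with rows $s_ka_k$. For $S\subseteq\{1,\dots,n\}$ let $A_S$ be the submatrix with rows $a_k$, $k\in S$.

**Theorem 3** *For every real $n\times m$ matrix $A$ and every $\varepsilon\ge0$,*

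$$\#\{s:\rho(sA)\le\varepsilon\}\le4\,\#\{S\ne\emptyset:\sigma(A_S)\le\varepsilon\}, \tag{4}$$

$$\#\{s:\rho(sA)>\varepsilon\}\le2\,\#\{S\ne\emptyset:\sigma(A_S)>\varepsilon\}. \tag{5}$$

Thus a system with random row signs is about as far from ill-posedness as a random half of its rows is from rank deficiency. Such a half is nearly square exactly when $n$ is near $2m$, which explains the form of $\Lambda$.

Section 2 relates $\mathcal C(A)$ to $\rho(A)$. Section 3 proves Theorem 3 and derives the Main Theorem from it and from three estimates on random matrices. Section 4 contains applications to Renegar's condition number and to discrete data. The three estimates are proved in Section 5. From now on $K$ denotes a constant which depends at most on $L$ and may change at each occurrence.

## 2 Basic properties of $\mathcal C(A)$

The number $D$ is the minimum, over the unit sphere, of the support function of $P=\operatorname{conv}\{u_1,\dots,u_n\}$. Therefore $|D|=\operatorname{dist}(0,P)$ when $D<0$. When $D>0$, the polytope $P$ contains the ball of radius $D$ about the origin.

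Write $z_+$ for the componentwise positive part of $z$, and put

$$\rho_1(A)=\min_{\|x\|=1}\|(Ax)_+\|,\qquad \rho_2(A)=\min_{y\ge0,\ \|y\|=1}\|A^{\mathrm T}y\|.$$

These vanish exactly when (1), respectively (2), is solvable. The first lemma is standard.

**Lemma 1** $\rho(A)=\max\{\rho_1(A),\rho_2(A)\}$ *and* $\rho(A)\le|D|\,\|A\|_F$.

*Proof.* Each $\rho_i$ is $1$-Lipschitz and vanishes on ill-posed matrices, so $\rho\ge\rho_i$. If $x$ and $y$ are minimizers, then (1) is solvable for $A-(Ax)_+x^{\mathrm T}$ and (2) is solvable for $A-yy^{\mathrm T}A$. These matrices are at distances $\rho_1$ and $\rho_2$ from $A$. The closed sets $\{\rho_1=0\}$ and $\{\rho_2=0\}$ cover all matrices, so a segment joining them contains an ill-posed matrix. This proves the equality.

If $D\ge0$, then (2) is solvable and $\rho=\rho_1$. A unit vector $x$ attaining $D$ satisfies $\langle a_k,x\rangle\le D\|a_k\|$ for all $k$, whence $\rho_1\le D\|A\|_F$.

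If $D<0$, then $\rho=\rho_2$. The point of $P$ nearest to the origin is $A^{\mathrm T}y$ with $y\ge0$ and $1=\sum y_k\|a_k\|\le\|y\|\,\|A\|_F$. Hence $\rho_2\le|D|/\|y\|\le|D|\,\|A\|_F$. □

Let $V=n^{-1/2}\|u_1+\dots+u_n\|$. The second half of the next lemma is an argument of Gluskin [1989].

**Lemma 2** *If $D<0$ then $|D|\le V/\sqrt n$. If $D>0$ then $n>m$ and $D\le\sqrt{8\ln(8n/m)/m}$.*

*Proof.* The first claim holds because the mean of the $u_k$ lies in $P$. If $D>0$, then $P$ has interior points, so $n>m$. Let $g$ be standard Gaussian in $\mathbb R^m$ and $T^2=2\ln(8n/m)$. By the inequality of Šidák [1967], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So

$$\mathbf P\big(\max_k|\langle u_k,g\rangle|\le T\big)\ge\Big(1-\frac m{8n}\Big)^n\ge e^{-m/4}.$$

Chernoff's bound gives $\mathbf P(\|g\|^2\le m/4)\le(e^{3/4}/4)^{m/2}<e^{-m/4}$. Thus some $g$ with $\|g\|>\sqrt m/2$ lies in all the slabs, and $D\le2T/\sqrt m$. □

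To reverse the inequality in Lemma 1 we need approximate linear relations between rows to involve many rows. Let $M$ be a $k\times d$ matrix, $d\ge2$. For $y\in\mathbb R^k$, let $y^\sharp$ be the $(\lfloor d/2\rfloor+1)$-st largest of the numbers $|y_j|$, with $y^\sharp=0$ if $k\le d/2$. Define

$$\eta(M)=\min_{\|y\|=1}\max\Big\{\sqrt d\,y^\sharp,\ \frac{\|M^{\mathrm T}y\|}{\sqrt d}\Big\}.$$

This is a version of invertibility on compressible vectors in the sense of Rudelson and Vershynin [2008].

**Lemma 3** *If $n\le3m$ and $\eta=\eta(A)>0$, then*

$$|D|\le K(1+V)(1+\eta^{-2})\,\frac{\rho(A)}{\sqrt{nm}}.$$

*Proof.* Testing $\eta$ on coordinate vectors gives $\|a_k\|\ge\eta\sqrt m$ for all $k$. Note also that $m\ge\sqrt{nm/3}$.

Suppose $D<0$, and let $y$ attain $\rho_2=\rho$. If $\rho<\eta\sqrt m$, then $y^\sharp\ge\eta/\sqrt m$. Hence $\sum y_k\|a_k\|\ge\eta^2m/2$, and

$$|D|\le\frac{\|A^{\mathrm T}y\|}{\sum y_k\|a_k\|}\le\frac{2\rho}{\eta^2m}.$$

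If $\rho\ge\eta\sqrt m$, Lemma 2 gives $|D|\le V/\sqrt n\le V\rho/(\eta\sqrt{nm})$.

Suppose $D>0$, and let $x$ attain $\rho_1=\rho$. Since $Dx\in P$, we have $Dx=A^{\mathrm T}y$ with $y\ge0$ and $\sum y_k\|a_k\|=1$. Then $D=\langle y,Ax\rangle\le\|y\|\rho$. Moreover $y^\sharp\le\frac2m\sum y_k\le2/(\eta m^{3/2})$. By the definition of $\eta$ and Lemma 2,

$$\eta\|y\|\le\max\Big\{\frac2{\eta m},\frac D{\sqrt m}\Big\}\le\frac{K(1+\eta^{-1})}m.$$

The claim follows. □

## 3 Proof of the Main Theorem

### 3.1 From signs to subsets: proof of Theorem 3

A minimizer of a Rayleigh quotient over an orthant is an eigenvector of a principal submatrix. This is familiar from the theory of Pareto eigenvalues [Seeger 1999]. Sorting instances by their active rows is also the method of [Bürgisser, Cucker, and Lotz 2010]. What we add is that the active set essentially determines the sign vector.

*Proof of (4).* Call $A$ *generic* if, for each $S\ne\emptyset$:

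- $A_S$ has full rank and its nonzero singular values are simple;
- none of the corresponding right singular vectors is orthogonal to a row of $A$.

A Gaussian matrix is almost surely generic. For rows outside $S$, the second condition holds by independence. For rows in $S$, it says that the left singular vectors have no zero coordinate, which follows from orthogonal invariance. So generic matrices are dense.

Assume first that $A$ is generic. Let $v_S$ be a unit right singular vector of $A_S$ for $\sigma(A_S)$; it is unique up to sign. Fix $s$ and put $M=sA$, so that $M_S^{\mathrm T}M_S=A_S^{\mathrm T}A_S$.

The matrix $M$ is not ill-posed. Indeed, if $x$ and $y$ solved (1) and (2) for $M$, then $x$ would be orthogonal to all rows in the support of $y$. These rows are dependent, so there are more than $m$ of them and they span $\mathbb R^m$, which is impossible. We are left with two cases. In both we use that a local minimum of a Rayleigh quotient on the sphere is a global one.

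*Case $\rho(M)=\rho_2(M)>0$.* Let $y$ be a minimizer and $S$ its support. Then $y_S$ is a local minimum of the Rayleigh quotient of $M_SM_S^{\mathrm T}$. So it is an eigenvector for the least eigenvalue, which is $\rho(M)^2>0$. Therefore

$$|S|\le m,\qquad \rho(M)=\sigma(A_S),\qquad v:=M^{\mathrm T}y/\rho(M)=\pm v_S.$$

For $j\in S$ we have $s_j\langle a_j,v\rangle=\rho(M)y_j>0$. For $j\notin S$, differentiating the quotient in the admissible direction $e_j$ gives $s_j\langle a_j,v\rangle\ge0$. By genericity, $s_j=\operatorname{sign}\langle a_j,v\rangle$ for all $j$.

*Case $\rho(M)=\rho_1(M)>0$.* Let $x$ be a minimizer and $S=\{j:s_j\langle a_j,x\rangle>0\}$. The function $z\mapsto\|(Mz)_+\|^2$ is of class $C^1$, with gradient $2A_S^{\mathrm T}A_Sx$ at $x$. Hence $A_S^{\mathrm T}A_Sx=\rho(M)^2x$.

By genericity no $\langle a_j,x\rangle$ vanishes. The function thus coincides with $\|A_Sz\|^2$ near $x$, and $x$ is a local minimum of this form on the sphere. Therefore

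$$|S|\ge m,\qquad \rho(M)=\sigma(A_S),\qquad x=\pm v_S.$$

Moreover $s_j=\operatorname{sign}\langle a_j,x\rangle$ for $j\in S$, and $s_j=-\operatorname{sign}\langle a_j,x\rangle$ for $j\notin S$.

We have assigned to each $s$ a nonempty set $S$ with $\sigma(A_S)=\rho(sA)$. In each case $S$ determines $s$ up to a global sign. So no $S$ is used more than four times, and (4) holds for generic $A$.

For arbitrary $A$, choose $h>0$ so that no $\sigma(A_S)$ lies in $(\varepsilon,\varepsilon+2h]$, and choose a generic $A'$ with $\|A-A'\|\le h$. Since $\rho$ and $\sigma$ are $1$-Lipschitz, (4) for $A'$ at level $\varepsilon+h$ implies (4) for $A$ at level $\varepsilon$. □

*Proof of (5).* We use a compression argument like the one behind the reverse Sauer inequality [Bollobás and Radcliffe 1995]. Give each index $j$ a label from $\{+,-,0,1\}$. Let $g$ be a $\{0,1\}$-valued function of the labelling. Suppose that, whenever all labels but one are fixed, its values in the remaining label satisfy

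$$g(+)+g(-)\ge g(0)+g(1). \tag{6}$$

Exchanging one coordinate at a time, we see that the sum of $g$ over $\{+,-\}^n$ is at least its sum over $\{0,1\}^n$.

First associate with the labels $+,-,0,1$ the penalties $(t_+)^2$, $((-t)_+)^2$, $0$, $t^2$. Let $g=1$ if, for some unit vector $x$, the penalties of the numbers $\langle a_j,x\rangle$ add up to at most $\varepsilon^2$. If $g(1)=1$, then $g(+)=g(-)=1$. If $g(0)=1$, then $g(+)=1$ or $g(-)=1$. So (6) holds, and passing to complements gives

$$\#\{s:\rho_1(sA)>\varepsilon\}\le\#\{S:|S|\ge m,\ \sigma(A_S)>\varepsilon\}. \tag{7}$$

Next let the labels mean $y_j\ge0$, $y_j\le0$, $y_j=0$, and no constraint. Let $g=1$ if some unit vector $y$ obeys all the constraints and has $\|A^{\mathrm T}y\|\le\varepsilon$. Then (6) holds again, with the roles of $0$ and $1$ exchanged. Hence

$$\#\{s:\rho_2(sA)>\varepsilon\}\le1+\#\{S:1\le|S|\le m,\ \sigma(A_S)>\varepsilon\}, \tag{8}$$

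where the term $1$ accounts for the empty set.

If the left side of (8) is zero, (7) suffices. Otherwise $\|a_1\|>\varepsilon$. The set $\{1\}$ is then counted in (8) but, as $m\ge2$, not in (7), so the term $1$ can be charged to it. Adding (7) and (8) proves (5). □

### 3.2 Three estimates on random matrices

In the following statements the rows are independent and $L$-regular; symmetry is not needed. The proofs are in Section 5.

**Proposition 1** *Let $M$ be $k\times d$ with $d\ge2$ and $k\le3d$. Then $\mathbf P(\eta(M)\le\varepsilon)\le(K\varepsilon)^{d/4}$ for all $\varepsilon>0$. In particular, $\mathbf E(\eta(M)^{-4})\le K$ if $d\ge20$.*

For $k\ge1$ put $r_k=|k-m|+1$, and let $F=1+\|A\|_F/\sqrt{nm}$. By (R1), $\mathbf E(F^2)\le4$.

**Proposition 2** *Let $A$ be $n\times m$, let $|S|=k\ge1$, and put*

$$X_S=\frac{F\,r_k}{\sqrt{k+m}\;\sigma(A_S)}.$$

*For all $t>0$ one has $\mathbf P(X_S\ge t)\le K/t$. If $r_k>320$, then also $\mathbf P(X_S\ge t)\le Kt^{-4/3}$.*

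**Proposition 3** *Let $M$ be $k\times m$. For all $t\ge1$,*

$$\mathbf P\Big(\sigma(M)>\frac{Kt^4r_k}{\sqrt{k+m}}\Big)\le\frac Kt.$$

### 3.3 The upper tail

Let $b_k=2^{-n}\binom nk$. The next lemma uses that the size of a random subset is spread over about $\sqrt n$ values, so that few subsets are nearly square.

**Lemma 4** *Let $\pi_k:(0,\infty)\to[0,1]$ satisfy $\pi_k(t)\le K_0/t$ for all $k$, and $\pi_k(t)\le K_0t^{-4/3}$ when $r_k>320$. Then*

$$\sum_{k=1}^nb_k\,\pi_k\Big(\frac{t\,r_k}\Delta\Big)\le\frac{K_1}t\qquad(t>0),$$

*where $K_1$ depends only on $K_0$.*

*Proof.* The terms with $r_k>\Delta/6$ contribute at most $6K_0/t$.

For all $k\le n$ we have $\Delta\le|n-2k|+\sqrt n+3r_k$. Also $b_k\sqrt n\le1$ and, by unimodality of the binomial coefficients, $b_k|n-2k|\le1$. Thus $r_k\le\Delta/6$ implies $b_k\le4/\Delta$.

Each value of $r_k$ comes from at most two values of $k$. So the remaining terms contribute at most

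$$\frac8\Delta\left[\frac{320K_0\Delta}t+\int_0^\infty\min\Big\{1,K_0\Big(\frac{tr}\Delta\Big)^{-4/3}\Big\}dr\right].$$

The integral equals $4K_0^{3/4}\Delta/t$. □

Now let $A$ be as in the Main Theorem. For each $s$, the matrix $sA$ has the law of $A$ and the same value of $F$. Apply (4) with $\varepsilon=F\delta/t$ and take expectations:

$$\mathbf P\big(\rho(A)\le F\delta/t\big)\le4\cdot2^{-n}\sum_{S\ne\emptyset}\mathbf P\big(\sigma(A_S)\le F\delta/t\big).$$

If $|S|=k$, then $\delta\le\Delta/\sqrt{k+m}$, so the event on the right implies $X_S\ge tr_k/\Delta$. Proposition 2 and Lemma 4, with $\pi_k(t)=\max_{|S|=k}\mathbf P(X_S\ge t)$, give

$$\mathbf P\big(\rho(A)\le F\delta/t\big)\le K/t\qquad(t>0). \tag{9}$$

By Lemma 1, $\mathcal C(A)>t\Lambda$ implies $\rho(A)\le\|A\|_F/(t\Lambda)\le F\delta/t$. This proves (i).

### 3.4 The lower tail

Let $t\ge1$. By Chebyshev's inequality, all but a fraction $t^{-2}$ of the subsets $S$ have a size $k$ with $|k-n/2|\le t\sqrt n$. For such $k$,

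$$\frac{r_k}{\sqrt{k+m}}\le1+\sqrt2\,|\sqrt k-\sqrt m|\le1+2t+\sqrt2\,\big|\sqrt{n/2}-\sqrt m\big|\le Kt\delta.$$

In the last step we used $|\sqrt{n/2}-\sqrt m|\le\delta$ and $\delta\ge1/2$. The latter is checked separately for $n\le3m$ and $n\ge3m$. Inequality (5) and Proposition 3 now yield

$$\mathbf P\big(\rho(A)>Kt^5\delta\big)\le K/t. \tag{10}$$

The $u_k$ are independent symmetric unit vectors, so $\mathbf E(V^2)=1$ and $\mathbf P(V>t)\le t^{-2}$.

Suppose $n\le3m$. As $m\ge2$, Proposition 1 gives $\mathbf P(\eta(A)\le t^{-2})\le K/t$. By (10) and Lemma 3, with probability at least $1-K/t$,

$$|D|\le K\,t\cdot t^4\cdot\frac{t^5\delta}{\sqrt{nm}}=\frac{Kt^{10}}\Lambda.$$

Suppose $n>3m$. Lemma 2 and (3) give

$$|D|\le K(1+V)\sqrt{\lambda/m}\le K(1+V)\sqrt\lambda/\Lambda.$$

In both cases (ii) follows.

### 3.5 Conclusion of the proof

Since $\mathcal C(A)\ge1$, the constant in (i) satisfies $\alpha:=\ln(K\Lambda)\ge0$. By (i), $\ln\mathcal C(A)$ is stochastically dominated by $\alpha+\xi$, where $\xi$ is exponential with mean $1$. Therefore

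$$\mathbf E([\ln\mathcal C(A)]^\nu)\le\mathbf E((\alpha+\xi)^\nu)=\nu!\sum_{k=0}^\nu\frac{\alpha^k}{k!}.$$

The case $\nu=1$ is the upper bound for the expectation. The lower bound follows by integrating (ii). □

*Remark 3* Let the entries be independent and uniform on $[-1,-\frac12]\cup[\frac12,1]$. Taking $x=e_1$ gives $D\le2/\sqrt m$, which can replace the second bound of Lemma 2 above. For this law, therefore, $\mathbf E(\ln\mathcal C(A))=\ln\Lambda+\mathcal O(1)$ for all $n$ and $m$.

## 4 Some applications

### 4.1 Renegar's condition number

Cucker and Wschebor [2003, §4.1] deduced from Theorem 1 a bound for $\mathbf E(\ln C_R(A))$ containing the term $\frac52\ln n$. They asked whether this loss is inherent when $n\gg m$. The results of Amelunxen and Bürgisser [2015] reduce the bound to $\ln m+\mathcal O(1)$ in that range. In fact the expectation is bounded there.

**Theorem 4** *Under the hypotheses of the Main Theorem, $\mathbf E|\ln\rho(A)-\ln\delta|\le K$ for all $n$ and $m$. In particular, if $A$ is Gaussian, then*

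$$\mathbf E(\ln C_R(A))=\ln\frac{n+m}{|n-2m|+\sqrt m}+\mathcal O(1).$$

*Proof.* The first claim follows from (9), where $F\ge1$, and from (10). For Gaussian $A$, we have $\mathbf E\|A\|\le\sqrt n+\sqrt m$, and $\|A\|$ is at least the norm of the first row and of the first column. Hence $\mathbf E(\ln\|A\|)=\frac12\ln(n+m)+\mathcal O(1)$. □

### 4.2 Discrete data

Theorem 3 does not require densities, so it can be combined with known results on discrete matrices.

**Theorem 5** *Let the entries of $A$ be independent copies of a symmetric variable $\xi$ with variance $1$ and $\mathbf P(|\xi|>t)\le2e^{-t^2/b^2}$ for all $t>0$. There are $C,c>0$, depending only on $b$, such that*

$$\mathbf P\big(\mathcal C(A)>t\Lambda\big)\le\frac Ct+Ce^{-c(n+m)}\qquad(t>0).$$

*Proof.* Theorem 1.1 of [Rudelson and Vershynin 2009] states that an $N\times p$ matrix $M$ with such entries, $N\ge p$, satisfies

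$$\mathbf P\big(\sigma(M)\le\varepsilon(\sqrt N-\sqrt{p-1})\big)\le(C\varepsilon)^{N-p+1}+e^{-cN}\qquad(\varepsilon>0).$$

Apply this to $A_S$ or its transpose, where $|S|=k$. Here $\sqrt N-\sqrt{p-1}\ge r_k/\sqrt{2(k+m)}$, so

$$\mathbf P\big(\sigma(A_S)\le2\delta/t\big)\le\pi_k(tr_k/\Delta)+e^{-c(k+m)/2},\qquad \pi_k(\tau)=\min\{1,(C/\tau)^{r_k}\}.$$

The functions $\pi_k$ satisfy the hypotheses of Lemma 4, and

$$\sum_kb_ke^{-c(k+m)/2}\le e^{-cm/2}\Big(\frac{1+e^{-c/2}}2\Big)^n.$$

By (4), after adjusting the constants, $\mathbf P(\rho(A)\le2\delta/t)\le C/t+Ce^{-c(n+m)}$. Finally, $\mathbf P(\|A\|_F>2\sqrt{nm})\le e^{-cnm}$ by Bernstein's inequality, and Lemma 1 completes the proof. □

An exponential term is unavoidable. For entries $\pm1$ and $n\ge2$, with probability $2^{1-n-m}$ the first two columns are equal and the first two rows are opposite. Then $\mathcal C(A)=\infty$.

## 5 Proofs of Propositions 1, 2 and 3

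The general scheme of isolating compressible vectors and then estimating distances to subspaces is due to Rudelson and Vershynin [2008, 2009]. Related estimates under other hypotheses are in [Tikhomirov 2020; Livshyts 2021; Fernandez, Livshyts, and Mui 2025]. We give full proofs because our rows have dependent coordinates and only two moments, and because we need the factor $F$ and no additive error.

Three facts will be used without comment. Projections of $L$-regular vectors are $L$-regular. Standard Gaussian vectors are $L$-regular. Matrices with independent $L$-regular rows have full rank almost surely.

### 5.1 Proof of Proposition 1

The box used below is a continuous form of the weighted random rounding of Livshyts [2021]. We also need a theorem of Bobkov and Chistyakov [2014]: if independent vectors in $\mathbb R^d$ have densities bounded by $M_j$, then their sum has a density bounded by $(e^{-1}\sum_jM_j^{-2/d})^{-d/2}$. By (R2) it follows that, for fixed $z\ne0$,

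$$M^{\mathrm T}z\ \text{ has a density bounded by }\ (\sqrt e\,L/\|z\|)^d. \tag{11}$$

Appending Gaussian rows can only decrease $\eta$, so assume $k=3d$. Assume also $\varepsilon\le1/4$. Let $w_j$ be the rows of $M$ and $\omega_j=\max\{1,\|w_j\|/\sqrt d\}$. The $\omega_j$ are independent, with $\mathbf E\,\omega_j\le2$. Put

$$\Omega=\{z\in\mathbb R^{3d}:\ \tfrac12\le\|z\|\le2,\ z^\sharp\le2\varepsilon/\sqrt d\},\qquad U=\operatorname{vol}\{z\in\Omega:\|M^{\mathrm T}z\|\le2\varepsilon\sqrt d\}.$$

Let $p=\lfloor d/2\rfloor$. A point of $\Omega$ has $p$ coordinates forming a vector of norm at most $2$, while the others have modulus at most $2\varepsilon/\sqrt d$. The unit ball of $\mathbb R^p$ has volume at most $K^dd^{-p/2}$. Hence

$$\operatorname{vol}\Omega\le K^d(\varepsilon/\sqrt d)^{3d}\varepsilon^{-p}.$$

By (11), each $z\in\Omega$ satisfies $\|M^{\mathrm T}z\|\le2\varepsilon\sqrt d$ with probability at most $(K\varepsilon)^d$. So

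$$\mathbf E\,U\le K^d(\varepsilon/\sqrt d)^{3d}\varepsilon^{d/2}. \tag{12}$$

Suppose now that $\eta(M)\le\varepsilon$, and let $y$ attain the minimum. The box

$$Q=y+\prod_j\Big[-\frac{\varepsilon}{\omega_j\sqrt d},\ \frac{\varepsilon}{\omega_j\sqrt d}\Big]$$

lies in $\Omega$. The mean of $\|M^{\mathrm T}z\|^2$ over $Q$ is

$$\|M^{\mathrm T}y\|^2+\sum_j\frac{\varepsilon^2\|w_j\|^2}{3\omega_j^2d}\le2\varepsilon^2d.$$

Thus at least half of $Q$ is counted in $U$, that is, $2U\prod_j\omega_j\ge(2\varepsilon/\sqrt d)^{3d}$. Markov's inequality for the square root of the left side, the Cauchy–Schwarz inequality and (12) give

$$\mathbf P(\eta(M)\le\varepsilon)\le\Big[2\,(2\varepsilon/\sqrt d)^{-3d}\,\mathbf E\,U\;\mathbf E\prod_j\omega_j\Big]^{1/2}\le(K\varepsilon)^{d/4}.$$

For $d\ge20$ this probability is at most $(K\varepsilon)^5$, which gives the moment bound. □

### 5.2 Proof of Proposition 2

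We treat wide, tall and square matrices in turn. Write $B^\dagger$ for the Moore–Penrose inverse. If $B$ has linearly independent rows and $h_j$ is the distance from the $j$-th row to the span of the others, then $\|B^\dagger\|=1/\sigma(B)$ and

$$\|B^\dagger\|_F^2=\operatorname{tr}(BB^{\mathrm T})^{-1}=\sum_jh_j^{-2}. \tag{13}$$

**Lemma 5** *Let $B$ have $m-R\ge1$ independent $L$-regular rows in $\mathbb R^m$, where $R\ge20$. Then*

$$\mathbf E\|B^\dagger\|^4\le Km^2/R^4,\qquad \mathbf E\|B^\dagger\|_F^4\le Km^2/R^2.$$

*Proof.* Let $J$ be a nonempty set of at most $R$ row indices, and condition on the other rows. Their orthogonal complement has dimension $d=R+|J|\ge2|J|$. Projecting the rows in $J$ onto it gives a $|J|\times d$ matrix $W_J$ with independent $L$-regular rows. Since $|J|\le d/2$, we have $\sigma(W_J)=\sqrt d\,\eta(W_J)$. By Proposition 1,

$$\mathbf E(\sigma(W_J)^{-4})\le K/R^2.$$

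For $J=\{j\}$ we have $\sigma(W_J)=h_j$. So (13) and Minkowski's inequality give the second bound.

For the first, partition the indices into at most $m/R$ such sets $J$. For every $y$ we have $\|B^{\mathrm T}y\|\ge\sigma(W_J)\|y_J\|$. Hence $\|B^\dagger\|^2\le\sum_J\sigma(W_J)^{-2}$, and Minkowski's inequality applies again. □

**Lemma 6** *Let $M$ have $k$ independent $L$-regular rows in $\mathbb R^m$, where $k\ge m+320$. Then*

$$\mathbf P\Big(\frac{r_k}{\sqrt{k+m}\;\sigma(M)}\ge t\Big)\le Kt^{-4}.$$

*Proof.* Put $R=\lfloor(k-m)/16\rfloor\ge20$. Let $B$ consist of the first $m-R$ rows; if $R\ge m$, it is empty and $B^\dagger=0$. Condition on $B$, whose kernel $N$ has dimension $d\le R$. From the other rows form eight disjoint groups of $2R$ rows. For one such group $W$ put

$$\alpha=\min_{v\in N,\ \|v\|=1}\|Wv\|_1,\qquad \gamma=\max_{\|z\|\le1}\|WB^\dagger z\|_1,$$

where $\|\cdot\|_1$ is the $\ell_1$ norm. Any $x$ can be written as $x=v+B^\dagger Bx$ with $v\in N$, and

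$$\alpha\|v\|\le\|Wx\|_1+\gamma\|Bx\|\le(\sqrt{2R}+\gamma)\|Mx\|.$$

Therefore

$$\frac1{\sigma(M)}\le\|B^\dagger\|+\frac{\sqrt{2R}+\gamma}\alpha. \tag{14}$$

We first estimate $\alpha$. It is attained in the direction of a vertex of the polytope $\{v\in N:\|Wv\|_1\le1\}$. Such a vertex is orthogonal to $d-1$ rows of $W$ whose restrictions to $N$ are linearly independent; otherwise it would be interior to a segment in the polytope.

There are at most $4^R$ choices of these rows, and each determines a unit vector $v\in N$ up to sign. Given the chosen rows, the products of $v$ with $R$ further rows are independent and have densities bounded by $L$. Thus

$$\mathbf P(\alpha\le\varepsilon R\mid B)\le4^R\,\frac{(2L\varepsilon R)^R}{R!}\le(8eL\varepsilon)^R,$$

and so $\mathbf E(\alpha^{-1}\mid B)\le K/R$.

For $\gamma$ we use the symmetrization and contraction inequalities [Ledoux and Talagrand 1991, Chapters 4 and 6]. Let $w_j$ be the rows of $W$ and let $\epsilon_j$ be independent random signs. By (R1),

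$$\mathbf E(\gamma\mid B)\le2R\|B^\dagger\|+K\,\mathbf E\Big(\Big\|(B^\dagger)^{\mathrm T}\sum_j\epsilon_jw_j\Big\|\ \Big|\ B\Big)\le2R\|B^\dagger\|+K\sqrt R\,\|B^\dagger\|_F.$$

Let $H=\|B^\dagger\|+(1+\|B^\dagger\|_F)/\sqrt R$. By the Cauchy–Schwarz inequality, the square root of the last term in (14) has conditional mean at most $K\sqrt H$. So that term exceeds $tH$ with conditional probability at most $Kt^{-1/2}$.

Inequality (14) holds for each of the eight independent groups. It follows that

$$\mathbf P(1/\sigma(M)\ge\tau\mid B)\le K(H/\tau)^4\qquad(\tau>0).$$

By Lemma 5, $\mathbf E(H^4)\le K(m+R)^2/R^4\le K(k+m)^2/r_k^4$. This proves the lemma. □

**Lemma 7** *Let $A$ have $n\ge m$ independent $L$-regular rows in $\mathbb R^m$, and let $B$ consist of $m$ of them. Then*

$$\mathbf P\Big(\frac F{\sqrt m\,\sigma(B)}\ge t\Big)\le\frac Kt.$$

*Proof.* Say $B$ has rows $a_1,\dots,a_m$, and write $\sigma=\sigma(B)$. Let $F_j$ be the value of $F$ when $a_j$ is replaced by $0$. Then $F\le\sqrt2F_j$ whenever some other row is at least as long as $a_j$. By (R2), conditionally on all rows but $a_j$, we have $\mathbf P(h_j\le\varepsilon)\le2L\varepsilon$. Consequently, if $Y\ge0$ is a function of those other rows,

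$$\mathbf P\big(Y(1+h_j^{-1})\ge t\big)\le K\,\mathbf E(Y)/t. \tag{15}$$

*Case $m<20$.* The columns $c_j$ of $B^{-1}$ satisfy $\|c_j\|=h_j^{-1}$, $\|c_j\|\,\|a_j\|\ge1$ and $\sum_jc_ja_j^{\mathrm T}=I$. If $a_i$ is a longest row of $B$, then

$$\|c_i\|\,\|a_i\|\le1+\sum_{j\ne i}\|c_j\|\,\|a_j\|\le2\|a_i\|\sum_{j\ne i}\|c_j\|.$$

Hence $F/\sigma\le3\sqrt2\sum_{j\le m}F_j/h_j$, and (15) gives the result.

*Case $m\ge20$.* Let $B_j$ be $B$ without its $j$-th row and let $\eta_j=\eta(B_j)$. Let $T_j$ be the third largest row norm of $B_j$ divided by $m$. By (R1),

$$\mathbf P(T_j>t)\le\binom m3(t^2m)^{-3}\le t^{-6}.$$

Put $Y_j=2F_j(1+T_j)/\eta_j$, a function of the rows other than $a_j$. Hölder's inequality with exponents $2,4,4$ and Proposition 1 give $\mathbf E(Y_j)\le K$.

Choose a unit vector $v$ with $\|B^{\mathrm T}v\|=\sigma$, and note that $|v_j|h_j\le\sigma$. Order its coordinates by decreasing modulus. Call $j$ *good* if its rank in this order is between $2$ and $\lfloor m/2\rfloor$ and $a_j$ is not among the three longest rows of $B$, with ties broken arbitrarily. At least $\lfloor m/2\rfloor-4\ge m/4$ indices are good.

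For good $j$, let $y$ be $v$ without its $j$-th coordinate. Then

$$\|y\|\ge1/\sqrt2,\qquad y^\sharp\le|v_j|,\qquad \|B_j^{\mathrm T}y\|\le\sigma+|v_j|\,mT_j.$$

It follows that

$$\frac{\eta_j}{\sqrt2}\le\frac\sigma{\sqrt m}+\sqrt m\,|v_j|(1+T_j)\le\sigma\sqrt m\,(1+T_j)(1+h_j^{-1}).$$

Since $F\le\sqrt2F_j$, we obtain $F/(\sqrt m\,\sigma)\le Y_j(1+h_j^{-1})$.

So if $F/(\sqrt m\,\sigma)\ge t$, at least $m/4$ of the $m$ events $\{Y_j(1+h_j^{-1})\ge t\}$ occur. Markov's inequality and (15) finish the proof. □

*Proof of Proposition 2.* Suppose $r_k>320$. By Lemma 5 if $k<m$, and by Lemma 6 if $k>m$, we have $\mathbf P(X_S/F\ge t)\le Kt^{-4}$. Therefore

$$\mathbf P(X_S\ge t)\le\mathbf P(F\ge t^{2/3})+\mathbf P(X_S/F\ge t^{1/3})\le Kt^{-4/3}.$$

This also implies the bound $K/t$.

Suppose $r_k\le320$. If $n<m$, first append $m-n<320$ Gaussian rows to $A$; the old value of $F$ is at most $K$ times the new one. Choose a square submatrix $B$ with $m$ rows, contained in $A_S$ if $k\ge m$ and containing $A_S$ if $k<m$. In both cases $\sigma(A_S)\ge\sigma(B)$, and Lemma 7 applies. □

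### 5.3 Proof of Proposition 3

We may assume that $t\ge2$ is an integer. Put $r=r_k$, $R=16t^2r$ and $R'=16t^2R$.

Suppose first that $R>m/2$. Then $k+m\le65t^2r$. The number $\sigma(M)$ is at most the norm of the first row if $k\le m$, and of the first column if $k\ge m$. So $\mathbf E(\sigma(M)^2)\le k+m$. With probability at least $1-t^{-2}$,

$$\sigma(M)\le t\sqrt{k+m}\le\frac{65t^3r}{\sqrt{k+m}}.$$

Now suppose $R\le m/2$. Let $B$ consist of the first $m-R$ rows of $M$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $(BB^{\mathrm T})^{-1}$. We claim that with probability at least $1-K/t$,

$$\sum_i\mu_i\ge\frac m{4tR},\qquad r\mu_1\le\frac m{16tR},\qquad \sum_{i>R'}\mu_i\le\frac m{16tR}. \tag{16}$$

For the first inequality, (R1) gives $\mathbf E(h_j^2)\le R+1$, and (13) gives $\sum_i\mu_i\ge(m-R)^2/\sum_jh_j^2$. Now apply Markov's inequality to $\sum_jh_j^2$.

The second follows from $\mathbf E(\mu_1)\le Km/R^2$, which is a consequence of Lemma 5.

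The third is trivial if $R'\ge m-R$. Otherwise let $B'$ be $B$ with $R'$ rows deleted. Cauchy's interlacing theorem gives $\sum_{i>R'}\mu_i\le\|B'^{\dagger}\|_F^2$, and the mean of the right side is at most $Km/R'$ by Lemma 5.

Since $\sum_i\mu_i\le r\mu_1+R'\mu_{r+1}+\sum_{i>R'}\mu_i$, the inequalities (16) imply

$$\mu_{r+1}^{-1}\le\frac{8tRR'}m=\frac{2^{15}t^7r^2}m.$$

As $k+m\le3m$, it remains to show that $\sigma(M)^2\le\mu_{r+1}^{-1}$. If $k\le m$, then $\sigma(M)^2\le\sigma(B)^2=\mu_1^{-1}\le\mu_{r+1}^{-1}$.

If $k>m$, consider the span of $\ker B$ and the right singular vectors for the $r+1$ least nonzero singular values of $B$. It has dimension $R+r+1$, and $\|Bx\|^2\le\mu_{r+1}^{-1}\|x\|^2$ on it. The matrix $M$ has only $R+r-1$ rows outside $B$, so this subspace contains a unit vector $x$ orthogonal to all of them. For this vector, $\|Mx\|^2\le\mu_{r+1}^{-1}$. □
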